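# The critical density of alternating sequential filters: consistency and applications to set estimation in clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**

An alternating sequential filter applies closings and openings of growing size to a binary image. We determine its limiting action on independent noise, in every dimension, when the structuring elements are convex, have bounded eccentricity and grow geometrically. There is a critical density $p_c\in(0,1)$. Noise of lower density is erased and noise of higher density is filled in, with an error probability that is stretched-exponentially small in the size of the filter. For cubes of consecutive sizes we prove that the threshold becomes sharp, and that its location converges for all but countably many ratios of closing size to opening size. Convergence for the ratio 1 is left open.

As an application, a dyadic filter turns the s-shape, the union of the occupied cells of a grid, into a linear-time set estimator that tolerates clutter. The cell-size involves one universal constant, defined through $p_c$. For a uniform sample from a region with $C^2$ boundary, mixed with any fixed proportion less than one of uniform clutter in a known window, the expected error in volume is $O(n^{-1/d})$ and the homotopy type is eventually recovered.

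*Keywords:* Set estimation; Consistency; Mathematical morphology; Alternating sequential filter; Sharp threshold; Clutter

## 1. Introduction

Point sets obtained in microscopy, radar or astronomy rarely come from the object of interest alone. Spurious points are scattered over the whole field of view, and the region that produced the genuine points has to be found among them.

Ray Chaudhuri et al. [1] asked for a consistent set estimator that finds the number of components, resists such noise and is cheap to compute. Their *s-shape* records which cells of a grid are occupied. For noisy data they smooth it by one closing and one opening with a $3\times\cdots\times3$ cube. Their consistency proofs concern noise-free samples. When a fixed proportion of the sample is clutter, no fixed filter gives consistency (Section 2.2).

The standard remedy in mathematical morphology is the *alternating sequential filter* (ASF) of Sternberg [2] and Serra [3], which repeats the closing and opening with larger and larger structuring elements. It is not evident that this works for dense noise. An ASF never averages, each closing can merge noise into larger objects, and each opening can destroy signal. The output might stay random for a whole interval of noise densities, or swing between empty and full as the filter grows.

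We show that neither happens for convex structuring elements of bounded eccentricity and geometrically growing size. Every such filter has a single critical density, with a transition window of polynomial width (Theorem 5). For dyadic cubes, a straight edge between a subcritical and a supercritical region is displaced by a bounded expected number of pixels, however large the filter is (Theorem 7). A suitable cell-size places the clutter below the critical density and the signal above it. The resulting estimator meets the three requirements of [1] for regions with $C^2$ boundary (Theorems 8 and 9, Section 5).

### 1.1. Morphological filtering of noise and existing results

Let $\lambda$ denote volume in $\mathbb R^d$.

**Definition 1.** An estimator $\hat\alpha_n$ of a set $\alpha$ is *consistent* if $E\,\lambda(\hat\alpha_n\,\Delta\,\alpha)\to0$.

**Theorem 1** ([1]). *Let $n$ independent points be uniform on a finite union $\alpha$ of bounded connected regions whose boundary has volume zero. Let $V_n$ be the volume of their bounding box. For cell-size $n^{-\delta}V_n^{1/d}$ with $0<\delta<1/d$, the s-shape and its smoothed versions are consistent.*

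Schonfeld and Goutsias [4] established an optimality property of ASFs for germ–grain noise. Sidiropoulos et al. [5] interpreted single openings and closings as consistent MAP estimators under one-sided noise. Coupier et al. [6] calibrated area filters by a Poisson approximation in which the noise density tends to zero.

The closest work to ours is that of Anguelov et al. [7]. Following Butler, they give a recursion for the output distribution of the one-dimensional ASF, and they compute small erosion–dilation cascades exactly. We know of no earlier limit theorem for ASFs on noise of arbitrary fixed density in dimension $d\ge2$. A related question for cellular automata is density classification [8,9].

Estimators that count points are known to recover density level sets at minimax rates [10,11] and to recover their homology [12]. We do not improve those rates. What is new in our application is that openings and closings of one bit per cell suffice.

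We use two published inequalities. In both, finitely many bits are independent and equal to 1 with probability $p$. The first is Theorem 1.1 of O'Donnell, Saks, Schramm and Servedio, combined with the Margulis–Russo formula.

**Theorem 2** ([13]). *Let an increasing event have probability $\theta(p)$. If a randomized algorithm always decides the event correctly and reads each bit with probability at most $\delta$, then*
$$\theta(1-\theta)\le\delta\,p(1-p)\,\theta'(p).$$

**Theorem 3** (Talagrand [14, Theorem 1.5]). *Let $F$ be a real function of the bits, and let $\Delta_yF$ be $F$ minus its average over the bit $y$. For an absolute constant $C$,*
$$\operatorname{Var}F\le C\log\frac2{p(1-p)}\sum_y\frac{\|\Delta_yF\|_2^2}{\log\left(e\|\Delta_yF\|_2/\|\Delta_yF\|_1\right)}.$$

We also use Harris's inequality [15]: two increasing events, or two decreasing events, are positively correlated.

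Several ideas in the proofs have earlier sources. Theorem 2 was applied to phase transitions by Duminil-Copin et al. [16]. Skipping irrelevant parts of the input recursively is familiar from AND/OR trees [17]. Averaging over translates before applying Theorem 3 is a device of Benjamini et al. [18]. Our squaring recursions are of the usual multiscale type, as in [9]. For reconstruction of homotopy type by unions of cubes, see [19].

### 1.2. Organization of the paper

Section 2 defines the filters and the estimator and records their geometrical properties. Section 3 establishes the critical density and the behaviour at edges. Section 4 treats consistency, error rate and topology. Section 5 gives the algorithm, and Section 6 discusses what remains open. Each new theorem is stated at the end of the argument that proves it.

## 2. The class of filters, the proposed estimator and their geometrical properties

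An *image* is a subset $X$ of $\mathbb Z^d$. Its sites are *black* and the other sites are *white*. On the lattice, $|x|$ is the maximum norm and $\Lambda_t=\{x\in\mathbb Z^d:|x|\le t\}$. An operator has *range* $R$ if its output at $x$ depends only on its input in $x+\Lambda_R$. We write $\Psi\le\Psi'$ if $\Psi X\subset\Psi'X$ for all $X$.

The opening and closing by a finite set $B$ are
$$\gamma_BX=\bigcup\{B+z:B+z\subset X\},\qquad \varphi_BX=(\gamma_B(X^c))^c.$$
They are increasing, commute with translations, and satisfy $\gamma_B\le\mathrm{id}\le\varphi_B$. For $B=\Lambda_t$ we write $\gamma_t$ and $\varphi_t$. A large cube is a union of smaller ones, which gives the classical absorption laws [3]:
$$\gamma_t\gamma_u=\gamma_u\gamma_t=\gamma_t,\qquad\varphi_t\varphi_u=\varphi_u\varphi_t=\varphi_t\qquad(u\le t).\tag{1}$$

Fix $L\ge2$. A structuring element has *size* $r\ge1$ if it consists of the lattice points of a compact convex set $K$ with
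$$[-r/L,r/L]^d\subset K\subset[-r,r]^d.$$

**Definition 2.** Let $1\le r_1\le L$ and $1+1/L\le r_{j+1}/r_j\le L$ for $j\ge1$. Let $A_j$ and $B_j$ have size $r_j$. The sequence
$$\Phi_k=\gamma_{B_k}\varphi_{A_k}\cdots\gamma_{B_1}\varphi_{A_1}$$
is a *regular ASF*, and $\gamma_{B_j}\varphi_{A_j}$ is its *stage* $j$. The *dyadic ASF* has $r_j=2^{j-1}$ and $A_j=B_j=\Lambda_{r_j}$.

Digital balls, cubes and octahedra are all allowed. Filters that begin with an opening are covered by exchanging the colours. The first stage of the dyadic ASF is the filter used in [1].

Put $\Phi_0=\mathrm{id}$, $r_0=1$ and $R_0=0$. The filter $\Phi_k$, and every consecutive part of it, has range
$$R_k=4(r_1+\dots+r_k)\le4(L+1)r_k.$$
Let $X_p$ be the image whose sites are independently black with probability $p$, and put
$$Y_k=\Phi_kX_p,\qquad\theta_k(p)=P(0\in Y_k).$$
The function $\theta_k$ is a polynomial that increases from 0 to 1. Up to the end of Section 3.2, constants depend only on $d$, $L$ and any indicated parameter.

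### 2.1. Islands and boundaries

Suppose that all sites of one colour lie in a box. Every site outside the box belongs to a translate of $B$ that misses the box: place an extreme point of $B$, in a suitable coordinate direction, at that site. Hence neither $\gamma_B$ nor $\varphi_B$ spreads the colour beyond the box. Moreover, if $B$ does not fit in the box, then $\gamma_B$ erases a black island and $\varphi_B$ erases a white one. This gives the first property.

**(P1)** *If the sites of one colour lie in a translate of $\Lambda_t$ and $r_k\ge L(t+1)$, then any chain of openings and closings that ends with stage $k$ erases that colour.*

Let $\Psi$ be the composition of stages $j+1,\dots,k$, and let $Y$ be constant on $\Lambda_{t+2R_k}\setminus\Lambda_t$. A site with $|x|>t+R_k$ does not see $\Lambda_t$. Any other site sees only $\Lambda_{t+2R_k}$, so under the condition of (P1) it receives the colour of the annulus. Thus:

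**(P2)** *If $r_k\ge L(t+1)$ and $Y$ is constant on $\Lambda_{t+2R_k}\setminus\Lambda_t$, then $\Psi Y$ does not depend on $Y\cap\Lambda_t$.*

Next let $Y$ be a stationary random image that is a union of translates of an element of size $r$. We claim that
$$P(Y\text{ is not constant on }\Lambda_t)\le C_1t/r.\tag{2}$$
We may assume $1\le t\le r/(4L)$. Put $\rho=r/(2L)$ and $u=2t/\rho\le1$, and write $Y=(T+K)\cap\mathbb Z^d$ with $T\subset\mathbb Z^d$.

Call $x\in\Lambda_r$ *mixed* if $Y$ is not constant on $x+\Lambda_t$. Only $T\cap\Lambda_{3r}$ matters for this. Split that set into a bounded number of groups of diameter at most $\rho$. For a group $T'$ and a chosen $z\in T'$, the set $U=T'-z+K$ is a union of convex sets that contain $[-\rho,\rho]^d$ and lie in $[-2r,2r]^d$. By convexity of each piece,
$$U+[-2t,2t]^d\subset(1+u)U,\qquad(1-u)U+[-2t,2t]^d\subset U.$$
If $x$ is mixed, then for some group $x+\Lambda_t$ meets both $z+U$ and its complement. The unit cube centred at $x$ therefore lies in $z+\big((1+u)U\setminus(1-u)U\big)$. This set has volume
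$$\big((1+u)^d-(1-u)^d\big)\lambda(U)\le Ctr^{d-1}.$$
So there are at most $Ctr^{d-1}$ mixed sites, and stationarity gives (2).

For $j\ge1$, apply (2) to $Y_j$ with $t=r_j/(2C_1)$. One of the two colours fills $\Lambda_t$ with probability at least $1/4$. For fixed $m$, a bounded number of translates of $\Lambda_t$ cover $\Lambda_{mr_j}$. Harris's inequality now gives the following, which is obvious for $j=0$.

**(P3)** *For each $m$ there is $c(m)>0$ such that, for all $j\ge0$ and all $p$, the image $Y_j$ is constant on $\Lambda_{mr_j}$ with probability at least $c(m)$.*

### 2.2. Choice of cell-size

Let $x_1,\dots,x_n$ be independent with a density $f$ that vanishes outside a known axis-parallel box $W$ of volume $V$. Take a grid of closed cells $g_z$, $z\in\mathbb Z^d$, of side $s$, anchored at the lowest corner of $W$. Let $\mathcal H_n$ be the set of indices of the occupied cells. This is the lattice form of the s-shape.

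The basic noisy model has clutter proportion $\varepsilon$:
$$f=(1-\varepsilon)\frac{\mathbf 1_\alpha}{\lambda(\alpha)}+\varepsilon\frac{\mathbf 1_W}{V},\qquad \alpha\subset W,\quad0<\lambda(\alpha)<V,\quad0\le\varepsilon<1.\tag{3}$$

Suppose that $\varepsilon>0$, that $\alpha$ and $W\setminus\alpha$ have interior points, and that $s\to0$ deterministically. If $ns^d$ is bounded along a subsequence, then any fixed number of cells around an interior point of $\alpha$ are all empty with probability bounded below. If $ns^d\to\infty$, the cells around an interior point of $W\setminus\alpha$ are all occupied with probability tending to one. So no fixed chain of openings and closings is consistent. We therefore let the filter grow, and use the exponent $\delta=1/d$ that Theorem 1 excludes.

**Definition 3.** Let $p_c$ be the critical density of the dyadic ASF, given by Theorem 5, and let $\kappa=-\log(1-p_c)$. For a level $\tau>0$, put
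$$s=\Big(\frac{\kappa}{n\tau}\Big)^{1/d},\qquad k=\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad\hat\alpha_n=\bigcup_{z\in\Phi_k\mathcal H_n}g_z.\tag{4}$$
We call $\hat\alpha_n$ the *filtered s-shape*. The default level is $\tau=1/V$.

The constant $\kappa$ depends only on $d$. With the default level, the estimator is equivariant under a common translation or rescaling of the data and the window. In model (3), the two values of $f$ in $W$ lie strictly on either side of $1/V$, whatever $\varepsilon$ and $\alpha$ are.

## 3. The critical density

### 3.1. Deciding a pixel from few observations

We construct an algorithm that decides whether $0\in Y_k$ and reads each site with polynomially small probability. The idea is that, at every scale, an annulus of one colour appears with probability bounded below and makes its interior irrelevant. Which colour appears does not matter, so the construction works for all $p$.

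Put $C_2=12L^2(L+1)$ and fix an odd integer $M\ge4C_2+7$. A *tile of level $i$* is a lattice cube with $M^i$ sites per side. For $i\ge1$ it splits into $M^d$ subtiles of level $i-1$. The central subtile is its *core*.

For $i\ge1$, write $m=M^{i-1}$ and define
$$j_i=\max\{j\ge0:R_j\le m\},\qquad k_i=\min\{k:r_k\ge L(2m+1)\}.$$
Put $k_0=0$. Definition 2 gives
$$R_{k_i}\le C_2m,\qquad m\le4L(L+1)r_{j_i},\qquad k_{i-1}\le j_i<k_i.\tag{5}$$
For $k_{i-1}\le j_i$ when $i\ge2$, note that $R_{k_{i-1}}\le C_2M^{i-2}\le m$.

Consider a tile $T$ of level $i\ge1$, centred at the origin for convenience. Call $T$ *shielded* in an image $X$ if $\Phi_{j_i}X$ is constant on $\Lambda_{2m+2R_{k_i}}\setminus\Lambda_{2m}$. This event has three properties.

1. It depends only on sites with $m<|x|\le(2C_2+3)m$. These lie in $T$ and outside its core.
2. For $X=X_p$ it has probability at least a constant $c_0\in(0,1)$, by (P3) and (5).
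3. When it occurs, $\Phi_{k_i}X$ does not depend on the core. Indeed, changing the core alters $\Phi_{j_i}X$ only in $\Lambda_{2m}$, and (P2) applies.

Two patterns $\xi,\xi'\subset T$ on a tile of level $i$ are *equivalent* if
$$\Phi_{k_i}(\xi\cup\omega)=\Phi_{k_i}(\xi'\cup\omega)\quad\text{for every }\omega\subset\mathbb Z^d\setminus T.$$
The same equality then holds at all later stages.

The following recursive procedure reads only sites of $T$ and returns a pattern equivalent to $X\cap T$. At level 0 it reads the single site. At level $i\ge1$ it does the following.

- Run the procedure on every subtile except the core.
- Use the returned patterns to decide whether $T$ is shielded.
- If it is shielded, make the core white without reading it. Otherwise run the procedure on the core.

To verify this, replace the subtiles one at a time by equivalent patterns. This does not change $\Phi_{k_{i-1}}X$. By (5), it changes neither $\Phi_{j_i}X$ nor $\Phi_{k_i}X$. Together with property 1, this shows that shielding is decided correctly. Properties 1 and 3 show that a shielded core may be made white, whatever lies outside $T$.

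Let $N_i$ be the expected number of sites read at level $i$ when $X=X_p$. Shielding is independent of the core, so
$$N_i\le(M^d-1)N_{i-1}+(1-c_0)N_{i-1}.$$
Define $\beta>0$ by $M^{-\beta}=1-c_0M^{-d}$. Then $N_i/M^{di}\le M^{-\beta i}$.

Given $k$, take the largest $i$ with $k_i\le k$. Partition the lattice into tiles of level $i$, using a uniformly random shift. Run the procedure on the tiles that meet $\Lambda_{R_k}$. The returned patterns determine whether $0\in Y_k$.

Each site has a uniform position in its tile, so it is read with probability at most $M^{-\beta i}$. Since $k<k_{i+1}$, we have $r_k<3LM^i$. Theorem 2 now yields the following.

**Theorem 4.** *For every regular ASF, every $k\ge1$ and every $p\in(0,1)$,*
$$p(1-p)\,\theta_k'(p)\ge\Big(\frac{r_k}{3L}\Big)^{\beta}\theta_k(p)\big(1-\theta_k(p)\big),$$
*where $\beta>0$ depends only on $d$ and $L$.*

### 3.2. Convergence of the thresholds

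Let $\ell(p)=\log\frac p{1-p}$, and define $p_k$ by $\theta_k(p_k)=1/2$. Integrating Theorem 4 gives
$$|\ell(\theta_k(p))|\ge(r_k/3L)^\beta\,|\ell(p)-\ell(p_k)|.\tag{6}$$
It remains to control the movement of $p_k$.

For $j\ge1$ let $\bar Y_j=\varphi_{A_{j+1}}Y_j$. A black site of $\bar Y_j$ is within $2r_{j+1}$ of a translate of $B_j$ that is black in $Y_j$. A white site of $\bar Y_j$ lies in a translate of $A_{j+1}$ that is white in $Y_j$. Both elements have at least $(r_j/L)^d$ sites. Apply Markov's inequality to the number of sites of each colour of $Y_j$ in $\Lambda_{(m+2L+2)r_j}$. For each fixed $m$ this gives
$$P(\bar Y_j\cap\Lambda_{mr_j}\ne\emptyset)\le C(m)\theta_j,\qquad P(\Lambda_{mr_j}\not\subset\bar Y_j)\le C(m)(1-\theta_j).\tag{7}$$

Since $Y_{j+1}=\gamma_{B_{j+1}}\bar Y_j$, it follows that
$$\theta_{j+1}\le C_3\theta_j,\qquad1-\theta_{j+1}\le C_3(1-\theta_j).$$
Thus $\theta_j(p_{j+1})$ lies between $1/(2C_3)$ and $1-1/(2C_3)$. By (6),
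$$|\ell(p_{j+1})-\ell(p_j)|\le Cr_j^{-\beta}.$$
These bounds decrease geometrically. So there is $p_c\in(0,1)$ with
$$|\ell(p_k)-\ell(p_c)|\le Cr_k^{-\beta}.\tag{8}$$

Let $p<p_c$. If $p\le p_k$, then (6), (8) and $\ell'\ge4$ give
$$\theta_k(p)\le e^{\ell(\theta_k(p))}\le C\exp\{-c(p_c-p)r_k^\beta\}.$$
If $p_k<p<p_c$, then $(p_c-p)r_k^\beta$ is bounded by (8), and the final bound holds after enlarging $C$. The case $p>p_c$ is symmetric.

Finally we examine $p_c$ itself. Given $j\ge1$, put $t=3R_{j+1}$, and let $k$ be the first index with $r_k\ge L(t+1)$. Then $k\ge j+2$ and $R_k\le Cr_j$. By (P1), the origin can have a given colour in $Y_k$ only if $\bar Y_j$ has two sites of that colour in $\Lambda_{R_k}$ at distance more than $t$.

Cover $\Lambda_{R_k}$ by a bounded number of translates of $\Lambda_{r_j}$. The two sites lie in translates more than $2R_{j+1}$ apart, on which the restrictions of $\bar Y_j$ are independent. By (7),
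$$\theta_k\le C_4\theta_j^2,\qquad1-\theta_k\le C_4(1-\theta_j)^2.$$
If $\theta_j(p_c)<1/(2C_4)$, the same holds at some $p>p_c$ by continuity. Iteration would then make $\theta_k(p)$ tend to zero along a subsequence, contrary to the bound just proved. The same argument applies to $1-\theta_j(p_c)$. We have proved the main theorem.

**Theorem 5.** *Every regular ASF on $\mathbb Z^d$ has a critical density $p_c\in(0,1)$. There are $\beta,c,C>0$, depending only on $d$ and $L$, such that for all $k\ge1$:*

*(i) if $p<p_c$, then $\theta_k(p)\le C\exp\{-c(p_c-p)r_k^\beta\}$;*

*(ii) if $p>p_c$, then $1-\theta_k(p)\le C\exp\{-c(p-p_c)r_k^\beta\}$;*

*(iii) $c\le\theta_k(p_c)\le1-c$.*

A power law is the right order for the transition window. The Cauchy–Schwarz inequality gives $\theta_k'^{\,2}\le\#\Lambda_{R_k}/(4p(1-p))$, so the window has width at least of order $r_k^{-d/2}$.

Flat grey-level filters commute with thresholding. Hence Theorem 5 and the Borel–Cantelli lemma also apply to independent, identically distributed grey levels. The output of a regular ASF at each pixel converges almost surely to their $(1-p_c)$-quantile, provided that this quantile is unique.

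### 3.3. Filters with consecutive sizes

For $\mu>0$ let
$$G_k^\mu=\gamma_k\varphi_{\lceil\mu k\rceil}\cdots\gamma_2\varphi_{\lceil2\mu\rceil}\gamma_1\varphi_{\lceil\mu\rceil},\qquad\theta_k^\mu(p)=P(0\in G_k^\mu X_p).$$
These filters are not regular, and the range bound is now of order $k^2$. Put
$$p^-(\mu)=\sup\{p:\theta_k^\mu(p)\to0\},\qquad p^+(\mu)=\inf\{p:\theta_k^\mu(p)\to1\}.$$
Clearly $p^-(\mu)\le p^+(\mu)$.

Fix $\mu<\mu'$. Let $t_0=0$ and $t_{j+1}=\max(t_j+1,\lfloor\mu't_j/\mu\rfloor)$. Then $\mu t_{j+1}\le\mu'(t_j+1)$ and $t_{j+1}/t_j\to\mu'/\mu$. So the filter $\Phi_j$ with stages $\gamma_{t_j}\varphi_{\lceil\mu t_j\rceil}$ is regular for a suitable $L$.

Consider the stages numbered $t_j+1,\dots,t_{j+1}$. In $G^\mu$, delete all their openings except the last. In $G^{\mu'}$, delete all their closings except the first. By (1),
$$G^\mu_{t_j}\le\Phi_j\le G^{\mu'}_{t_j}\quad\text{for all }j.$$
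For $t_j\le k<t_{j+1}$ we likewise have $G_k^\mu\le\varphi_{\lceil\mu k\rceil}\Phi_j$ and $G_k^{\mu'}\ge\gamma_k\Phi_j$. Theorem 5 and a union bound over $O(k^d)$ sites give
$$p^+(\mu')\le p_c(\Phi)\le p^-(\mu).$$
Thus $0<p^-\le p^+<1$, and the open intervals $(p^-(\mu),p^+(\mu))$ are pairwise disjoint. At most countably many of them are nonempty.

Sharpness holds for every $\mu$. Write $\theta=\theta_k^\mu$ and $N=\#\Lambda_{\sqrt k}$. Let $F$ be the fraction of $\Lambda_{\sqrt k}$ that is black in $G_k^\mu X_p$. By (2),
$$\operatorname{Var}F=\theta(1-\theta)-E[F(1-F)]\ge\theta(1-\theta)-C_1k^{-1/2}.\tag{9}$$

Let $a_y$ be the expected increase in $F$ when the input at $y$ is set to black instead of white. The Margulis–Russo formula and translation invariance give
$$\sum_ya_y=\theta',\qquad a_y\le\theta'/N.$$
Also $\|\Delta_yF\|_1=2p(1-p)a_y$ and $\|\Delta_yF\|_2^2\le p(1-p)a_y$. Each summand in Theorem 3 increases with $\|\Delta_yF\|_2$ when $\|\Delta_yF\|_1$ is fixed. Hence
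$$\operatorname{Var}F\le C\sum_y\frac{a_y}{\log(e/a_y)}.$$
Either $\theta'\ge\sqrt N$, or every $a_y\le N^{-1/2}$. In both cases $\theta'\ge c\log k\cdot\operatorname{Var}F$. Together with (9), this proves the second part of the next theorem.

**Theorem 6.** *(i) For all but countably many $\mu>0$ there is $p_c(\mu)\in(0,1)$ such that $\theta_k^\mu(p)\to0$ for $p<p_c(\mu)$ and $\theta_k^\mu(p)\to1$ for $p>p_c(\mu)$.*

*(ii) For every $\mu>0$ and every fixed $\eta\in(0,1/2)$, the interval on which $\eta\le\theta_k^\mu\le1-\eta$ has length $O(1/\log k)$.*

### 3.4. Behaviour at an edge

From now on $\Phi_k$ is the dyadic ASF, so $R_k<8r_k$. The range bound alone would allow an edge to move by order $r_k$. We show that it moves much less.

Call $D\subset\mathbb Z^d$ a *down-set* if $y\in D$ and $x\le y$ coordinatewise imply $x\in D$. Let $Z$ be any image and $t\ge1$ an integer. If $y\notin D$, the cube $y+[0,2t]^d$ misses $D$. Therefore
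$$\varphi_t(D\cup Z)\subset D\cup(Z+\Lambda_{2t}).\tag{10}$$

Let $e_1,\dots,e_d$ be the unit vectors, and define
$$E=\{y\in Z+\Lambda_{2t}:y-4te_i\in D\text{ for all }i\},$$
$$D'=D\cup\{x:x\le y\text{ for some }y\in E\}.$$
Let $Z'$ be the set of $x$ such that $x+\Lambda_{4t}$ contains two sites of $Z$ at distance at least $2t$. Then $D'$ is a down-set, and we claim that
$$D'\subset D\cup(Z+\Lambda_{6t}),\qquad\gamma_t\varphi_t(D\cup Z)\subset D'\cup Z'.\tag{11}$$

For the first inclusion, let $x\le y\in E$ with $x\notin D$. Then $x_i>y_i-4t$ for every $i$, so $x\in Z+\Lambda_{6t}$.

For the second, let $x\notin D'$ belong to a lattice cube $y-[0,2t]^d$ contained in $\varphi_t(D\cup Z)$. Then $y\notin D$ and $y\notin E$. The cube $y+[0,2t]^d$ contains $y$ and misses $D$, so it contains some $z\in Z$. Since $y\notin E$, there is an $i$ with $y-4te_i\notin D$. The cube $y-4te_i+[0,2t]^d$ misses $D$ and contains the site $y-2te_i$ of $\varphi_t(D\cup Z)$. So it contains some $z'\in Z$. Now $z_i-z_i'\ge2t$, and both sites lie in $x+\Lambda_{4t}$. Thus $x\in Z'$, which proves (11).

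Let $H$ be the set of lattice points of a half-space, and let $x$ be at distance at least $h>8$ from $H$. After reflecting coordinates, $H$ is a down-set. We treat two cases together:

- if $p<p_c$, put $\Psi_k=\Phi_k$ and $N=X_p$;
- if $p>p_c$, put $\Psi_kX=(\Phi_k(X^c))^c$ and $N=X_p^c$.

We bound $P(x\in\Psi_k(H\cup N))$. Constants may now depend on $p$.

Let $j\le k$ be the largest index with $8r_j<h$. Then $r_j\ge\min(h/16,r_k)$. Put
$$t_i=16^ir_j,\qquad D_0=H+\Lambda_{8t_0},\qquad Z_0=\Psi_jN.$$
By the range bound, $\Psi_j(H\cup N)\subset D_0\cup Z_0$. Also $x\notin D_0$.

Divide the later stages into $I$ groups of four, followed by at most three stages. In either case, (1) bounds the $i$th group above by $\varphi_{t_i}\gamma_{t_i}\varphi_{t_i}$, and the remaining stages by $\varphi_{t_{I+1}}$. Therefore
$$\Psi_k(H\cup N)\subset\varphi_{t_{I+1}}\gamma_{t_I}\varphi_{t_I}\cdots\gamma_{t_1}\varphi_{t_1}(D_0\cup Z_0).$$
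Define $Z_{i+1}=Z_i'$, using $t=t_{i+1}$. Repeated use of (11), followed by (10), gives
$$\Psi_k(H\cup N)\subset D_0\cup\bigcup_{i\ge0}(Z_i+\Lambda_{6t_{i+1}}).\tag{12}$$

By induction, $Z_i$ is stationary and is obtained from $N$ with range $8t_i$. Its values at two sites at distance at least $2t_{i+1}=32t_i$ are therefore independent. So $q_i=P(0\in Z_i)$ satisfies
$$q_{i+1}\le(9t_{i+1})^{2d}q_i^2.$$
With $u_i=(2304\,t_i)^{2d}q_i$, this reads $u_{i+1}\le u_i^2$. If $u_0\le1/2$, then (12) gives
$$P(x\in\Psi_k(H\cup N))\le\sum_{i\ge0}(13t_{i+1})^dq_i\le\sum_{i\ge0}u_i\le2u_0.$$
The bound $2u_0$ is trivial if $u_0>1/2$. Finally, Theorem 5 gives $u_0\le C\exp(-cr_j^\beta)$. The case $h\le8$ is absorbed in the constant, and we obtain the following.

**Theorem 7.** *For the dyadic ASF and $p\ne p_c$ there are $c,C>0$ with the following property. Let $H$ be the set of lattice points of any half-space, let $x$ be at distance at least $h$ from $H$, and let $k\ge1$. Then*
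$$C\exp\{-c\min(h,r_k)^\beta\}$$
*bounds $P(x\in\Phi_k(X_p\cup H))$ if $p<p_c$, and bounds $P(x\notin\Phi_k(X_p\setminus H))$ if $p>p_c$.*

## 4. Consistency of the filtered s-shape

Here $s$ and $k$ are as in (4). Thus $r_k=n^{o(1)}$, while $r_k$ eventually exceeds every power of $\log n$. Distances in $\mathbb R^d$ are Euclidean. Constants may depend on the distribution and on $\tau$, but not on $n$.

### 4.1. Points from a region in clutter

Suppose that $\alpha\subset W$ and
$$f\ge a\text{ on }\alpha,\qquad f\le b\text{ off }\alpha,\qquad0<b<\tau<a.\tag{13}$$
Model (3) satisfies this with the default level. Choose $\eta>0$ with $(1+\eta)b<\tau<(1-\eta)a$.

Except with probability $2e^{-cn}$, the sample can be placed between Poisson processes of intensities $(1-\eta)nf$ and $(1+\eta)nf$. In each process the cells are occupied independently. In the larger one, a cell disjoint from $\alpha$ is occupied with probability at most
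$$1-e^{-(1+\eta)\kappa b/\tau}<p_c.$$
In the smaller one, a cell inside $\alpha$ is occupied with probability at least
$$1-e^{-(1-\eta)\kappa a/\tau}>p_c.$$
Since $\Phi_k$ is increasing, we may use Theorems 5 and 7 with these two densities.

Put $w_n=10\sqrt d\,r_ks$. All cells that influence a cell containing $x$ lie within distance less than $w_n$ of $x$. If $\operatorname{dist}(x,\partial\alpha)\ge w_n$, they all lie on the same side of $\partial\alpha$. Theorem 5 then bounds the probability of misclassifying $x$ by $Ce^{-cr_k^\beta}$.

By Section 2.1, $\hat\alpha_n$ uses only cells that meet $W$. Integrating over $x$ gives
$$E\,\lambda(\hat\alpha_n\,\Delta\,\alpha)\le\lambda\{x:\operatorname{dist}(x,\partial\alpha)<w_n\}+Ce^{-cr_k^\beta}.$$
The right side tends to zero if $\lambda(\partial\alpha)=0$. It is $O(w_n)$ if the boundary is Lipschitz.

### 4.2. Points from continuous distributions

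Let $x$ be a continuity point of $f$ with $f(x)\ne\tau$. Near $x$, the density is bounded away from $\tau$ on one side. Since $w_n\to0$, the preceding comparison applies at $x$. So $P(x\in\hat\alpha_n)$ tends to 1 if $f(x)>\tau$ and to 0 if $f(x)<\tau$. Dominated convergence completes the proof of the following.

**Theorem 8.** *(i) If (13) holds and $\lambda(\partial\alpha)=0$, the filtered s-shape is consistent for $\alpha$. If $\partial\alpha$ is Lipschitz, its expected error is at most $n^{-1/d+o(1)}$. This covers model (3), with the default level, for every clutter proportion $\varepsilon<1$.*

*(ii) If almost every point is a continuity point of $f$ and $\lambda\{f=\tau\}=0$, the filtered s-shape is consistent for $\{f>\tau\}$.*

### 4.3. Error rate

Assume (13), and let $\alpha$ be the closure of a bounded open set with $C^2$ boundary. The signed distance $\sigma$ to $\partial\alpha$, taken negative inside, is $C^2$ near $\partial\alpha$.

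Let $x\in g_z$ with $0<\sigma(x)<w_n$. Within distance $w_n$ of $x$, the error in the linear approximation of $\sigma$ is $O(w_n^2)$. This is at most $s$ for large $n$. So every cell $g_{z'}$ that influences $g_z$ and meets $\alpha$ satisfies
$$\nabla\sigma(x)\cdot(z'-z)\le-\sigma(x)/s+1+\sqrt d.$$
This inequality defines a half-space at lattice distance at least $\sigma(x)/(s\sqrt d)-2$ from $z$. When $-w_n<\sigma(x)<0$, the same reasoning applies to the cells not contained in $\alpha$.

Use Theorem 7 in these two cases and Section 4.1 when $|\sigma(x)|\ge w_n$. For $x\in g_z$ we obtain
$$P\big(\mathbf 1\{z\in\Phi_k\mathcal H_n\}\ne\mathbf 1_\alpha(x)\big)\le C\exp\{-c\min(|\sigma(x)|/s,\,r_k)^\beta\}.\tag{14}$$
Since $\lambda\{|\sigma|\le t\}=O(t)$ for small $t$, integration gives $E\,\lambda(\hat\alpha_n\,\Delta\,\alpha)=O(s)$.

Now take $h_n=s(C'\log n)^{1/\beta}$ with $C'$ large. Sum (14) over the $O(n)$ cells that meet $W$. For large $n$, with probability at least $1-n^{-2}$,
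$$\{\sigma\le-h_n\}\subset\hat\alpha_n\subset\{\sigma\le h_n\}.\tag{15}$$

### 4.4. Components and holes

We show that (15) forces the correct homotopy type for large $n$. The last operation of the filter is an opening. So $\hat\alpha_n$ is a finite union of closed axis-parallel cubes of side $l_n=(2r_k+1)s$, where $l_n\to0$ and $h_n/l_n\to0$.

Put $\zeta=1/(2\sqrt d)$. Near $\partial\alpha$, define a Lipschitz vector field by
$$v_i=-\operatorname{sign}(\partial_i\sigma)\,\max(|\partial_i\sigma|-\zeta,\,0).$$
Some coordinate of $\nabla\sigma$ has absolute value at least $2\zeta$, so $v\cdot\nabla\sigma\le-2\zeta^2$.

Let $x\in\hat\alpha_n$ with $\sigma(x)\ge-h_n$, and let $Q\subset\hat\alpha_n$ be one of the cubes containing $x$. Consider a coordinate $i$.

- If $\partial_i\sigma(x)\ge\zeta/2$, then $\partial_i\sigma\ge\zeta/4$ throughout $Q$ for large $n$. Since $\sigma\le h_n$ on $Q$, the point $x$ is within $8h_n/\zeta<l_n$ of the upper $i$th face. So it is not on the lower $i$th face. Also $v_i\le0$ near $x$.
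- If $\partial_i\sigma(x)\le-\zeta/2$, the symmetric statement holds.
- Otherwise $v_i=0$ near $x$.

The trajectory of $v$ from $x$ therefore stays in $Q$ for a positive time. Since $\hat\alpha_n$ is closed, the trajectory stays in $\hat\alpha_n$ until it reaches $\{\sigma=-h_n\}$.

The hitting time is finite and continuous in $x$, because $v\cdot\nabla\sigma\le-2\zeta^2$. Hence the flow is a deformation retraction of $\hat\alpha_n$ onto $\{\sigma\le-h_n\}$. It also retracts $\alpha$ onto that set. The Borel–Cantelli lemma gives the following.

**Theorem 9.** *Assume (13), and let $\alpha$ be the closure of a bounded open set with $C^2$ boundary. Then*
$$E\,\lambda(\hat\alpha_n\,\Delta\,\alpha)=O(n^{-1/d}).$$
*Almost surely, for all large $n$, the inclusions (15) hold with $h_n=O(n^{-1/d}(\log n)^{1/\beta})$, and $\hat\alpha_n$ is homotopy equivalent to $\alpha$. In particular, the two sets have the same number of components and the same Betti numbers.*

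## 5. Implementation

Fix $d$, $W$ and $\tau$. We count the location of a point in the grid, and each operation on a word of order $\log n$ bits, as one step.

*Step 1.* Compute $s$ and $k$ from (4). Allocate a bit array for the cells that meet $W$, with a white margin of width $2r_k$. It has $O(n)$ bits.

*Step 2.* Set the bit of each occupied cell.

*Step 3.* For $t=1,2,4,\dots,r_k$, dilate by $\Lambda_t$, erode twice by $\Lambda_t$, and dilate by $\Lambda_t$.

*Step 4.* Return the cells whose bits are set.

As in [1], dilation or erosion by a cube factors into $d$ operations along the axes. By repeated doubling, each of these takes $O(k)$ shifts and Boolean operations on the whole array. Step 3 therefore uses $O(k^2)=O(\log n)$ array operations, each costing $O(n/\log n)$ steps. The total time is $O(n)$. Without packing bits into words, the same procedure takes $O(n\log n)$ steps.

We have no closed form for $\kappa$. By (8), $p_c$ is approximated within $O(2^{-\beta j})$ by the solution of $\theta_j(p)=1/2$, which does not involve the data. An approximation suffices for a given contrast. Using $\kappa'$ in place of $\kappa$ only replaces the level $\tau$ by $\tau\kappa/\kappa'$, and Theorems 8(i) and 9 hold as long as this level lies between $b$ and $a$.

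## 6. Summary and discussion

A regular alternating sequential filter acts on independent noise as a threshold device with one critical density. The proof rests on a single geometrical fact: at every scale, the filter produces annuli of one colour that shield their interiors. With the cell-size matched to the critical density, the s-shape becomes consistent in uniform clutter of any proportion below one. It remains computable in linear time, and it recovers the homotopy type of a region with $C^2$ boundary.

Three questions remain.

- Theorem 6 does not identify its exceptional ratios. For the customary filter with consecutive sizes and $\mu=1$, we have proved that the threshold becomes sharp, but not that its location converges.
- The exponent $\beta$ given by our proof is very small, and its best value is unknown. The results are asymptotic, and we make no claim about performance at moderate sample sizes.
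- The rate $n^{-1/d}$ is the resolution of the grid. For $d\ge2$ its exponent is minimax for Lipschitz boundaries, but smoother boundaries allow faster rates [10]. Reaching those rates would require the positions of the points within the boundary cells.
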